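# FINITE LENGTH AND QUASI-POLYNOMIAL COST FOR COMMON SOLUTIONS OF MINIMIZATION AND DEMICONTRACTIVE FIXED POINT PROBLEMS IN HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth finite dimensional Hadamard manifold, we seek a common minimizer of finitely many proper, lower semicontinuous, geodesically convex functions that is also a common fixed point of finitely many mappings. The mappings are demiclosed at zero and need be $k$-demicontractive with respect to only one solution. The limiting value $k=1$ is allowed for continuous mappings. We give a recursive algorithm whose iterates converge to a solution along a path of finite length. In exact real arithmetic, with oracles for the mappings, the resolvents and the basic geometric operations, it reaches residual $\varepsilon$ at a cost quasi-polynomial in the dimension and in $\log(1/\varepsilon)$. For $k=1$ this cost bound needs a Lipschitz condition. The bounds depend polynomially on the initial distance, on $1/(1-k)$ when $k<1$, and on local bounds for the curvature tensor and its derivative. The iteration of Chang, Wang, Zhao and Tang can have infinite length and can require order $\varepsilon^{-2}$ steps.

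**Keywords.** Demicontractive mapping; Ellipsoid method; Finite length; Hadamard manifold; Proximal point algorithm.

## 1. Introduction

The proximal point algorithm goes back to Martinet [15] in 1970 and Rockafellar [16] in 1976. It was carried to Hadamard manifolds in 2002 by Ferreira and Oliveira [10] for convex functions, and in 2009 by Li et al. [14] for monotone vector fields.

In 2022, Chang, Wang, Zhao and Tang [6] studied the problem of finding a point of

$$\Omega:=\bigcap_{i=1}^m \operatorname*{argmin}_{C} f_i\ \cap\ \bigcap_{i=1}^m \operatorname{Fix}(T_i). \tag{1.1}$$

Here $C$ is a closed convex subset of a Hadamard manifold, the $f_i$ are convex and lower semicontinuous, and the $T_i:C\to C$ are demicontractive and demiclosed at zero. Their Theorem 3.1 states that a multi-step iteration converges to a point of $\Omega$ when $\Omega\neq\emptyset$. Related results in geodesic spaces appear in [2, 19]. Summing the Fejér inequalities in such proofs gives residual $\varepsilon$ within $O(\varepsilon^{-2})$ steps. Riemannian extragradient methods for convex-concave problems [12] also have bounds polynomial in $1/\varepsilon$. Finite length is known for bounded self-contracted curves on manifolds [8], but orbits of demicontractive mappings need not be self-contracted.

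In Euclidean space, the ellipsoid method gives logarithmic dependence on $1/\varepsilon$. See Boonyasiriwat et al. [5] for fixed points and Anagnostides et al. [1] for variational inequalities with a Minty solution. On Hadamard manifolds, Rusciano [17] minimized convex functions with logarithmically many queries, using centerpoints for which he gives no efficient construction. Criscitiello et al. [7] obtained an efficient method in constant curvature, and the recent preprint [20] treats convex minimization on locally symmetric manifolds. The difficulty in general is that no chart makes all geodesic half-spaces flat. In (1.1) there is, moreover, no objective function that measures progress for the $T_i$.

The purpose of this article is to improve [6, Theorem 3.1], by means of a different iteration, on every smooth finite dimensional Hadamard manifold.

1. Demicontractivity is required with respect to one point of $\Omega$ only, so $\Omega$ may be nonconvex. The constant $k<1$ need not be known, and $k=1$ is allowed for continuous mappings.
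2. The iterates converge to a solution, and $\sum_n d^\gamma(x_n,x_{n+1})<\infty$ for every $\gamma\in(0,1]$. No error bound is assumed.
3. For a fixed problem, residual $\varepsilon$ is reached after $\exp(O((\log\log(1/\varepsilon))^2))$ oracle calls and real arithmetic operations, provided that any mappings with $k=1$ are Lipschitz. The dependence on the dimension is at most quasi-polynomial.

We know of no earlier method for (1.1) on general Hadamard manifolds with property 2 or property 3. We do not improve the query count of [17], or the polynomial bounds of [7, 20] on their special manifolds.

The main step converts directions that point towards a solution with margin of order $r^2$ into one direction with margin $r$. It does so by running the ellipsoid method on the unknown gradient and Hessian of the squared distance to that solution. Several ingredients have precedents. Searching over affine maps while querying their fixed points occurs in Daskalakis et al. [9]. Nested cutting-plane methods were used, to save memory, by Blanchard et al. [4]. For $k=1$ we use an extragradient step [13] to create a strict cut, as in [1].

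## 2. Preliminaries

Let $M$ be a smooth Hadamard manifold of dimension $N$, with distance $d$ and curvature tensor $\mathcal R$; see [18] for background. Write $\log_x=\exp_x^{-1}$, and let $P_{y,x}$ denote parallel transport from $x$ to $y$ along the geodesic. The *direction* of a vector $a\ne0$ is $a/|a|$. Balls in $M$ are convex, and

$$|\log_x y-\log_x z|\le d(y,z),\qquad x,y,z\in M. \tag{2.1}$$

Let $C\subset M$ be nonempty, closed and geodesically convex.

**Definition 2.1.** Let $p\in C$ and $k\in[0,1]$. A mapping $T:C\to C$ satisfies *condition* $\mathrm D(p,k)$ if

$$2\langle \log_xTx,\log_xp\rangle\ge(1-k)\,d^2(x,Tx),\qquad x\in C. \tag{2.2}$$

It is *demiclosed at zero* if $x_n\to x$ and $d(x_n,Tx_n)\to0$ imply $Tx=x$.

Squaring (2.1) shows that (2.2) follows from

$$d^2(Tx,p)\le d^2(x,p)+k\,d^2(x,Tx).$$

A $k$-demicontractive mapping in the sense of [6] satisfies this last inequality, with $k<1$, for every fixed point $p$.

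**Lemma 2.2.** [3, Section 2.2] *Let $f:C\to(-\infty,\infty]$ be proper, geodesically convex and lower semicontinuous, and let $\lambda>0$. The resolvent*

$$J^f_\lambda x=\operatorname*{argmin}_{y\in C}\Big(f(y)+\frac1{2\lambda}d^2(x,y)\Big)$$

*is a well defined nonexpansive mapping from $M$ to $C$, and its fixed points are the minimizers of $f$.*

Thus $J^f_\lambda$ is demiclosed at zero. It satisfies (2.2) with $k=0$ for every minimizer $p$ and every $x\in M$.

**Lemma 2.3.** *Let $R\ge1$, let $\kappa$ bound the operator norms of $\mathcal R$ and $\nabla\mathcal R$ on the closed ball $\bar B(p,R)$, and let $Q\ge8(1+\kappa)^2R^3$. Suppose that $\sigma(s)=\exp_y(s\xi)$, $0\le s\le1$, lies in this ball. Put*

$$v(s)=P_{y,\sigma(s)}\log_{\sigma(s)}p,$$

*and let $H(s)$ be the Hessian of $\varphi=\frac12d^2(\cdot,p)$ at $\sigma(s)$, transported to $y$. Then*

$$\dot v(s)=-H(s)\xi,\qquad I\preceq H(s)\preceq QI, \tag{2.3}$$

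$$|v(1)-v(0)+H(0)\xi|\le \tfrac Q2|\xi|^2. \tag{2.4}$$

*Proof.* The identity in (2.3) follows from $\operatorname{grad}\varphi(x)=-\log_xp$, and $H\succeq I$ is the Hessian comparison theorem. It remains to bound the first two covariant derivatives of $\operatorname{grad}\varphi$ along a unit speed geodesic $\sigma$ in the ball by $Q$.

Consider the variation $\exp_p(t\log_p\sigma(s))$, $0\le t\le1$. Let $X$ and $Y$ be its derivatives in $t$ and $s$, and let a prime denote $D_t$. Then $|X|\le R$, $X|_{t=1}=\operatorname{grad}\varphi$, and

$$Y''+\mathcal R(Y,X)X=0,\qquad Y(0)=0,\qquad |Y(1)|=1.$$

The norm of a Jacobi field on $M$ is convex, so $|Y|\le1$ and $|Y''|\le\kappa R^2$. In a parallel frame $Y(1)=\int_0^1Y'\,dt$, whence $|Y'|\le\zeta:=1+\kappa R^2\le Q$. Since $D_sX=Y'$, this bounds the first derivative.

The field $Z=D_sY$ vanishes at $t=0$ and $t=1$. Differentiate the Jacobi equation, using $D_sD_t=D_tD_s+\mathcal R(Y,X)$. This gives $Z''+\mathcal R(Z,X)X=-E$, where

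$$\begin{aligned}E={}&(\nabla_X\mathcal R)(Y,X)Y+(\nabla_Y\mathcal R)(Y,X)X\\&+\mathcal R(Y',X)Y+\mathcal R(Y,Y')X+3\mathcal R(Y,X)Y'.\end{aligned}$$

Hence $|E|\le2\kappa R^2+5\kappa R\zeta$. Let $W$ be any Jacobi field with $W(0)=0$ and $|W(1)|=1$. Then $|W|\le1$ and

$$\big(\langle Z',W\rangle-\langle Z,W'\rangle\big)'=-\langle E,W\rangle.$$

Integrating, and varying $W(1)$, yields $|Z'(1)|\le2\kappa R^2+5\kappa R\zeta$. Therefore, at $t=1$,

$$|D_s^2X|=|Z'+\mathcal R(Y,X)Y|\le2\kappa R^2+5\kappa R\zeta+\kappa R\le Q.$$

Taylor's formula now gives (2.4). □

An *ellipsoid step* in $\mathbb R^D$, $D\ge2$, takes an ellipsoid and a closed half-space whose boundary passes through its center. It returns the ellipsoid of least volume containing their intersection. We say that the step *keeps* this half-space.

**Lemma 2.4.** [11, Chapter 3] *An ellipsoid step costs $O(D^2)$ arithmetic operations and multiplies the volume by at most $e^{-1/(2D+2)}$. Consequently, if more than $2D(D+1)\ln(L/\tau)$ steps are performed from a ball of radius $L$, then no ball of radius $\tau$ inside it lies in all the half-spaces kept.*

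## 3. Main Results

The following assumptions are in force in this section.

(1) $M$ is a smooth Hadamard manifold of finite dimension $N$, and $C\subset M$ is nonempty, closed and geodesically convex.

(2) The functions $f_i:C\to(-\infty,\infty]$, $i=1,\dots,m$, are proper, geodesically convex and lower semicontinuous. We fix $\lambda>0$ and write $J_i=J^{f_i}_\lambda$.

(3) There are a point $p\in\Omega$ and a number $k\in[0,1)$ such that each $T_i:C\to C$, $i=1,\dots,m$, is of one of two kinds:

- *first kind:* $T_i$ satisfies $\mathrm D(p,k)$ and is demiclosed at zero;
- *second kind:* $T_i$ satisfies $\mathrm D(p,1)$ and is continuous.

The resolvents count as mappings of the first kind. Put $\mathcal S=\{J_1,\dots,J_m,T_1,\dots,T_m\}$ and define the residual

$$\rho(x)=\max_{S\in\mathcal S}d(x,Sx),\qquad x\in C.$$

For the cost estimate only, we shall also assume that there is $\Lambda\ge1$ such that every $T_i$ of the second kind satisfies

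$$|P_{x,x'}\log_{x'}T_ix'-\log_xT_ix|\le\Lambda\, d(x,x') \tag{3.1}$$

whenever $x\in C$ and $x'$ lies on the segment from $x$ to $T_ix$. By (2.1), an $L$-Lipschitz mapping satisfies (3.1) with $\Lambda=1+L$. If all mappings are of the first kind, take $\Lambda=1$.

Fix a starting point $w_0\in M$. Let $R=1+d(w_0,p)$, and let $\kappa$ bound the operator norms of $\mathcal R$ and $\nabla\mathcal R$ on the compact ball $\bar B(p,R)$. Set

$$\Theta=\max\Big\{8(1+\kappa)^2R^3,\ \frac1{1-k}\Big\}.$$

The algorithm is told the kind of each mapping. It is not told $p$, $k$, $R$, $\kappa$ or $\Lambda$.

An *operation* is an exact real arithmetic operation, comparison or square root, or one evaluation of $J_i$, $T_i$, $\exp$, $\log$ or parallel transport. Tangent vectors are expressed in orthonormal frames obtained by transporting a given frame at $w_0$.

**The algorithm.** Put $D=N+N^2$. For $Q\ge2$ and $j\ge0$, define

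$$B=2NQ,\qquad r_j=\frac{(2N)^{-2^j}}{36Q},\qquad \eta_j=\frac{r_{j+1}}2,$$

$$\tau_j=\frac{r_j^2\eta_j}{8B^2},\qquad t_j=2D(D+1)\Big\lceil\log_2\frac{2B}{\tau_j}\Big\rceil.$$

Note that $r_{j+1}=36Qr_j^2\le r_j/2$.

The algorithm runs one *round* for each of $Q=2,4,8,\dots$ in turn. A round sets $w=w_0$ and then repeats the assignment

$$w\leftarrow\exp_w\Big(\frac{r_0}{Q}\operatorname{Dir}(w,0)\Big) \tag{3.2}$$

$Q^3/r_0^2$ times. A call $\operatorname{Dir}(y,j)$ has *base* $y$ and *level* $j$. If it terminates, it returns a unit vector in $T_yM$. With $r=r_j$ and $\eta=\eta_j$, it proceeds as follows.

*Step 1.* Compute $x=J_1y$ and append $x$ to the sequence of iterates $\{x_n\}$. If $d(y,x)\ge2r$, return the direction of $\log_yx$. Otherwise consider in turn each $S\in\mathcal S$ for which $a=\log_xSx$ satisfies $|a|\ge6Q^2r$.

- If $S$ is of the first kind, return $P_{y,x}(a/|a|)$.
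- If $S$ is of the second kind, put $x'=\exp_x(6Qr\,a/|a|)$ and $a'=P_{x,x'}\log_{x'}Sx'$. If $|a'-a|\le|a|/(4Q)$, return $P_{y,x}(a'/|a'|)$.

If nothing has been returned, go to Step 2.

*Step 2.* Identify $T_yM$ with $\mathbb R^N$. Write points of $\mathbb R^D$ as $z=(v,H)$, where $v\in\mathbb R^N$ and $H$ is an $N\times N$ matrix with the Frobenius norm. Start with an empty list $\mathcal L$ and the ball of radius $2B$ about $0$, and perform $t_j$ ellipsoid steps. At the center $\hat z=(\hat v,\hat H)$, apply the first rule that fits.

- (i) If $|\hat v|>3r$, keep $\{\langle\hat v,v-\hat v\rangle\le0\}$.
- (ii) If $\hat H$ is singular, let $u$ be a unit vector in its kernel. If it is invertible and $|\hat H^{-1}\hat v|>6r$, let $u$ be the direction of $\hat H^{-1}\hat v$. In either case put $\ell(z)=\langle Hu,u\rangle-\frac12$.
- (iii) Otherwise put $\xi=\hat H^{-1}\hat v$ and $y'=\exp_y\xi$. Compute $g=P_{y,y'}\operatorname{Dir}(y',j+1)$ and put $\ell(z)=\langle g,v-H\xi\rangle$.

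In cases (ii) and (iii), add $\ell$ to $\mathcal L$ and keep $\{\ell(z)\ge\ell(\hat z)\}$.

*Step 3.* Define the convex set

$$\Pi=\{z:\ |z|\le B,\ \ \ell(z)\ge\eta/2\ \text{ for all }\ell\in\mathcal L\}.$$

Start again from the ball of radius $2B$ about $0$ and perform $t_j$ ellipsoid steps, applying the first rule that fits.

- If $|\hat z|>B$, keep $\{\langle\hat z,z-\hat z\rangle\le0\}$.
- If $\ell(\hat z)<\eta/2$ for some $\ell\in\mathcal L$, keep $\{\ell(z)\ge\ell(\hat z)\}$.
- Otherwise $\hat z\in\Pi$. Record $\hat z$ and keep $\{\langle\hat v,v-\hat v\rangle\le0\}$.

Return the direction of a shortest $\hat v$ among the recorded centers. If none was recorded, return any unit vector.

We can now state the main result.

**Theorem 3.1.** *Assume (1)–(3). The algorithm generates an infinite sequence $\{x_n\}\subset C$ with the following properties.*

*(a) For every $\gamma\in(0,1]$ there is a constant $c_\gamma$, depending only on $\gamma$, such that*

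$$\sum_{n}d^\gamma(x_n,x_{n+1})\le\Theta^6(2N)^{c_\gamma}.$$

*(b) The sequence $\{x_n\}$ converges to a point of $\Omega$.*

*(c) Suppose also that the mappings of the second kind, if any, satisfy (3.1). Let $\varepsilon\in(0,1)$ and $b=\log_2(2\Lambda\Theta/\varepsilon)$. Then an iterate with $\rho(x_n)\le\varepsilon$ is found within*

$$m\,\Theta^6\,(Nb)^{c\log_2b}$$

*operations, where $c$ is an absolute constant.*

*Proof.* Below, $c$ denotes absolute constants that may change from line to line.

**(I) Whenever Step 2 is completed, every $(v,H)\in\Pi$ satisfies $|v|>2r$.**

Each $\ell\in\mathcal L$ is affine, with gradient of norm between $1$ and $2$. It also satisfies $\ell(\hat z)\le0$ at the center where it was created. Indeed, $\ell(\hat z)=0$ in case (iii). In case (ii), either $\hat Hu=0$ or

$$\langle\hat Hu,u\rangle=\frac{\langle\hat v,u\rangle}{|\hat H^{-1}\hat v|}<\frac12.$$

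Suppose that $(v,H)\in\Pi$ and $|v|\le2r$. On the ball of radius $\eta/4$ about this point, the first component has norm at most $3r$ and every $\ell\in\mathcal L$ is nonnegative. This ball therefore lies in the initial ball and in every half-space kept in Step 2. Since $\eta/4\ge\tau_j$, this contradicts Lemma 2.4.

In particular, the centers recorded in Step 3 have $\hat v\ne0$. Also, the point $x'$ in Step 1 lies on the segment from $x$ to $Sx$, hence in $C$. So the algorithm is well defined for every $Q$.

We note for later use that the bases of all descendants of a call $\operatorname{Dir}(y,j)$ lie within distance

$$\sum_{i\ge j}6r_i\le12r_j \tag{3.3}$$

of $y$.

**(II) For large $Q$, the returned directions point towards $p$.**

Let $Q\ge\Theta$ and $d(w,p)\le R-1$. Consider the call $\operatorname{Dir}(w,0)$ and its descendants. We claim that if such a call $\operatorname{Dir}(y,j)$ returns $g$, then

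$$\langle g,\log_yp\rangle\ge r_j. \tag{3.4}$$

By (3.3), every point to which we apply Lemma 2.3 is within $(14+6Q)r_0<1$ of $w$. The geodesics involved therefore lie in $\bar B(p,R)$. A call that returns has a finite tree of descendants, and we argue by induction on its height.

*Returns from Step 1.* If $d(y,x)\ge2r$, then (3.4) follows from (2.2) for $J_1$ with $k=0$.

Suppose that $d(y,x)<2r$. By (2.3), $|P_{y,x}\log_xp-\log_yp|\le2Qr$. It thus suffices to show that the unit vector $e\in T_xM$ whose transport is returned satisfies $\langle e,\log_xp\rangle\ge3Qr$.

For a mapping of the first kind, (2.2) and $(1-k)Q\ge1$ give

$$\langle e,\log_xp\rangle\ge\tfrac{1-k}2\cdot6Q^2r\ge3Qr.$$

For a mapping of the second kind, $e=a'/|a'|$. Put $e_0=a/|a|$. Then

$$|e-e_0|\le\frac{2|a'-a|}{|a|}\le\frac1{2Q}.$$

Along the segment from $x$ to $x'$, (2.3) gives $\langle e,H(s)e_0\rangle\ge1-Q|e-e_0|\ge\frac12$. Condition $\mathrm D(p,1)$ at $x'$ gives $\langle e,P_{x,x'}\log_{x'}p\rangle\ge0$. Integrating (2.3), we get

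$$\langle e,\log_xp\rangle\ge6Qr\int_0^1\langle e,H(s)e_0\rangle\,ds\ge3Qr.$$

*Returns from Step 3.* Let $z^*=(v^*,H^*)$, where $v^*=\log_yp$ and $H^*=\operatorname{Hess}\varphi(y)$. Then $|z^*|\le Q\sqrt{N+1}\le B-1$.

For $\ell$ created by rule (ii), we have $\ell(z^*)\ge\frac12\ge\eta$. For $\ell$ created by rule (iii), the induction hypothesis and (2.4) give

$$\ell(z^*)\ge r_{j+1}-\tfrac Q2(6r)^2=\eta.$$

Hence the ball $U$ of radius $\eta/4$ about $z^*$ is contained in $\Pi$.

The first two rules of Step 3 keep all of $\Pi$, so by Lemma 2.4 some center is recorded. Let $\bar z=(\bar v,\bar H)\in\Pi$ be the recorded center that gives $g=\bar v/|\bar v|$. By (I), $|\bar v|>2r$.

Suppose that $\langle g,v^*\rangle<r$. Since $\eta/4\le r/2$, every $(v,H)\in U$ satisfies

$$\langle\bar v,v-\bar v\rangle\le|\bar v|\,\big(r+\eta/4-|\bar v|\big)\le-r^2.$$

Put $\theta=r^2/(2B^2)$. Using $|v-\bar v|\le2B$, we obtain

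$$|\bar v+\theta(v-\bar v)|^2\le|\bar v|^2-2\theta r^2+4\theta^2B^2=|\bar v|^2.$$

The ball $(1-\theta)\bar z+\theta U$ lies in $\Pi$, and its first components are no longer than any recorded $\hat v$. It therefore lies in every half-space kept in Step 3. Its radius is $\theta\eta/4=\tau_j$, contrary to Lemma 2.4. This proves (3.4).

**(III) Some round with $Q\le2\Theta$ never ends.**

Let $Q\ge\Theta$. Suppose that $d(w,p)\le R-1$ and that (3.2) replaces $w$ by $w^+$. By (3.4) and the Hessian bound in (2.3),

$$d^2(w^+,p)\le d^2(w,p)-\frac{2r_0^2}{Q}+Q\Big(\frac{r_0}Q\Big)^2=d^2(w,p)-\frac{r_0^2}Q.$$

So the condition $d(w,p)\le R-1$ persists. Completing the round would decrease $d^2(w,p)$ by at least $Q^2>d^2(w_0,p)$, which is impossible. The algorithm therefore has a last round, and its parameter is at most $2\Theta$.

In that round some call of level $0$ never returns. A call makes finitely many direct subcalls and performs finitely many other operations. Hence a call that never returns has a subcall that never returns. Consequently, for every $j$, the last round contains a call of level $j$ that reaches Step 2. Denote its iterate by $x_{n_j}$, with $n_0<n_1<\cdots$. In particular, $\{x_n\}$ is infinite.

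**(IV) The number of calls of bounded level.**

The definitions give

$$t_j\le cN^52^j(1+\ln Q). \tag{3.5}$$

A round has at most $Q^3/r_0^2=72^2N^2Q^5$ calls of level $0$, and a call of level $i$ has at most $t_i$ direct subcalls. Moreover,

$$(1+\ln Q)^j\le j!\,e^{1+\ln Q}\le 2^{j^2}eQ.$$

A round thus has at most $Q^6(2N)^{c(j+1)}2^{cj^2}$ calls of level at most $j$. We sum over the powers of two $Q\le2\Theta$. The number of calls of level at most $j$ in the entire run is then at most

$$A_j:=\Theta^6(2N)^{c(j+1)}2^{cj^2}. \tag{3.6}$$

**(V) Proof of (a).**

Let $y_n$ be the base of the $n$th call, in order of starting time. Since $x_n=J_1y_n$ and $J_1$ is nonexpansive, it suffices to bound $\sum_nd^\gamma(y_n,y_{n+1})$.

Suppose that call $n+1$ has level $j+1\ge1$. Then call $n$ is its parent or a descendant of its parent, and (3.3) gives

$$d(y_n,y_{n+1})\le18r_j\le(2N)^{-2^j}.$$

If call $n+1$ has level $0$ and belongs to the same round as call $n$, then $d(y_n,y_{n+1})\le12r_0+r_0/Q\le1$.

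If call $n+1$ starts a new round, its base is $w_0$, which was also the first base of the preceding round. Since $d^\gamma$ satisfies the triangle inequality, this term is at most the sum of the terms within that round.

Altogether,

$$\sum_nd^\gamma(y_n,y_{n+1})\le2A_0+2\sum_{j\ge0}A_{j+1}(2N)^{-\gamma2^j}.$$

By (3.6), the $j$th summand is at most $\Theta^6(2N)^{c(j+2)^2-\gamma2^j}$. The exponent is at most $c'_\gamma-j$ for some $c'_\gamma$ depending only on $\gamma$. Summing the geometric series proves (a).

**(VI) Proof of (b).**

By (a) with $\gamma=1$, the sequence converges to some $x^*\in C$. Let $Q$ be the parameter of the last round, and recall that Step 1 returned nothing at $x_{n_j}$.

If $S\in\mathcal S$ is of the first kind, then $d(x_{n_j},Sx_{n_j})<6Q^2r_j\to0$. Demiclosedness gives $Sx^*=x^*$.

Let $S$ be of the second kind, and suppose that $Sx^*\ne x^*$. In Step 1 at $x_{n_j}$, we have $|a|\to d(x^*,Sx^*)>0$, so $x'$ and $a'$ are computed for all large $j$. Both $x$ and $x'$ tend to $x^*$, and continuity gives $|a'-a|\to0$. Step 1 would then return a vector for large $j$, a contradiction.

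Thus $x^*$ is fixed by every member of $\mathcal S$, and $x^*\in\Omega$ by Lemma 2.2.

**(VII) Proof of (c).**

Suppose that a call of level $j$ with iterate $x$ reaches Step 2. For each $S\in\mathcal S$, either $d(x,Sx)<6Q^2r_j$, or $S$ is of the second kind and (3.1) gives

$$d(x,Sx)=|a|<4Q|a'-a|\le24\Lambda Q^2r_j.$$

Since $Q\le2\Theta$,

$$\rho(x)\le24\Lambda Q^2r_j\le2\Lambda\Theta\,2^{-2^j}.$$

Take $j=\lceil\log_2b\rceil$, and consider the first call of this level that reaches Step 2. It exists by (III), and its iterate satisfies $\rho(x)\le\varepsilon$. No call of higher level precedes it, so at most $A_j$ calls have been started. Since $b\ge4$, (3.6) gives $A_j\le\Theta^6(Nb)^{c\log_2b}$.

It remains to bound the work of a call of level $i\le j$, apart from its subcalls. Step 1 costs $m(2N)^c$ operations at most. An iteration of Step 2 needs one Gaussian elimination, one ellipsoid step and the transport of a frame. An iteration of Step 3 needs one ellipsoid step and the evaluation of at most $t_i$ affine functions. By (3.5), together with $2^i\le2b$ and $\ln Q\le b$, the total is at most $m(Nb)^c$. Multiplying by $A_j$ proves (c). □

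**Corollary 3.2.** *Assume (1) and (2), let the $T_i$ be $k$-demicontractive with $k<1$ and demiclosed at zero, and let $\Omega\ne\emptyset$, as in [6, Theorem 3.1]. Then (a)–(c) hold with $\Lambda=1$ and any $p\in\Omega$.*

*Proof.* By the observation after Definition 2.1, every $T_i$ is of the first kind. □

**Corollary 3.3.** *Let $V$ be a continuous vector field on $M$ with a zero $p$ such that $\langle V(x),\log_xp\rangle\le0$ for all $x\in M$. Take $C=M$, $m=1$, $f_1=0$ and $T_1x=\exp_x(-V(x))$. Then the iterates have finite length and converge to a zero of $V$. If $V$ is $\Lambda$-Lipschitz with respect to parallel transport, with $\Lambda\ge1$, then a point with $|V(x)|\le\varepsilon$ is found within the bound in (c).*

*Proof.* Here $J_1$ is the identity and $\log_xT_1x=-V(x)$. So $T_1$ is of the second kind, $\rho=|V|$, and the Lipschitz condition gives (3.1). □

This covers continuous monotone vector fields that have a zero. In particular, it applies to $C^1$ geodesically convex-concave functions with a saddle point on a product of Hadamard manifolds. Strong monotonicity is not needed.

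**Example 3.4.** Each of the three conclusions can fail for the iteration of [6]. Take $M=C=\mathbb C$, $m=2$, $f_1=f_2=0$, $T_1=I$ and

$$T_2z=e^{i\psi(|z|)}z,$$

where $\psi$ is real and continuous. Since $|T_2z|=|z|$, assumption (3) holds with $p=0$ and $k=0$. The iteration of [6] becomes

$$z_{n+1}=(1-\mu_n)z_n+\mu_nT_2z_n,$$

where its parameter conditions give $\mu_n\in(0,1)$ and $\inf_n\mu_n>0$. With $\psi_n=\psi(|z_n|)$,

$$1\ge\frac{|z_{n+1}|}{|z_n|}\ge\frac{|z_{n+1}|^2}{|z_n|^2}\ge1-\frac{|1-e^{i\psi_n}|^2}4\ge1-\frac{\psi_n^2}4. \tag{3.7}$$

*Infinite length.* Let $\psi(s)=\min\{s,1\}$ and $z_0=1$. Then $\operatorname{Fix}(T_2)=\{0\}$, and all hypotheses of [6] hold. If $\sum|z_n|^2$ were finite, (3.7) would keep $|z_n|$ away from $0$, which is absurd. Since $|z_{n+1}-z_n|\ge\mu_n|z_n|^2/2$, the length is infinite.

*Divergence under assumption (3).* Let $\psi(s)=\max\{s-1,0\}$ and $z_0=3/2$. By (3.7) and induction,

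$$\tfrac12\ge\psi_{n+1}\ge\psi_n(1-\psi_n/2)>0.$$

As before, this forces $\sum\psi_n=\infty$. Each step increases the argument of $z_n$ by an amount between $\mu_n\sin\psi_n$ and $1/2$, while $|z_n|>1$. So the sequence winds around the origin forever and does not converge.

*Slow decay of the residual.* Let $\psi$ be constant with $|1-e^{i\psi}|=2\varepsilon$, and let $z_0=1$. All hypotheses of [6] hold. We have $\rho(z_n)=2\varepsilon|z_n|$ and $|z_n|^2\ge1-n\varepsilon^2$. Hence $\rho(z_n)\le\varepsilon$ requires $n\ge3/(4\varepsilon^2)$. Theorem 3.1 applies to the same problem with $\Theta=64$, whatever the value of $\varepsilon$.

## 4. Conclusion

Problem (1.1) can be solved on every smooth finite dimensional Hadamard manifold by an iteration of finite length, under assumptions (1)–(3), which involve demicontractivity at only one solution. The cost of reaching a given residual is quasi-polynomial in the dimension and the number of digits, with a Lipschitz condition required only when $k=1$.

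The cost bound concerns the residual of the best iterate, not the distance to the limit. It assumes exact oracles, and its constants are too large for direct practical use. We leave open whether it can be made polynomial for demicontractive mappings, and whether the dependence on $\nabla\mathcal R$ can be removed.
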